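# Polynomial-Time Recovery of Latent Markov Networks via Environment Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal representation learning seeks latent variables, and the graph that links them, from nonlinear mixtures observed in several environments. When the environments differ in a sufficiently rich way, the latent Markov network is known to be identifiable as the sparsest graph that fits the data exactly. This characterization needs infinite data and a search over graphs.

We remove both requirements for latent variables on a bounded domain. Take any classifier that predicts the environment with inverse-polynomial excess cross-entropy. We give a polynomial-time algorithm that queries it near a single data point and returns the number of latent variables and their Markov network. The classifier needs no structure or smoothness, and the graph is arbitrary. Once the graph is known, a second classifier with a smooth head that respects it recovers the latent variables, up to the ambiguity in the population theory. The squared error is linear in the excess cross-entropy, with a constant polynomial in the dimension. For $\beta$-smooth models in $\mathbb R^D$ this gives the rate $n^{-2\beta/(2\beta+D)}$, which we show is optimal for every graph that is not complete.

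## 1 Introduction

*Causal representation learning* aims to recover dependent latent variables from observations that mix them through an unknown map [12]. Identifiability is usually obtained by observing the same system in several environments.

One of the most general results of this kind is due to Zhang, Xie, Ng and Zheng [15]. The mixing and the latent laws are nonparametric, and an environment may change all mechanisms at once. They assume *sufficient changes*, a rank condition on the first two derivatives of the latent log-densities. They prove that any invertible model that reproduces the observed distributions, and has the fewest edges among such models, has the correct Markov network. It also recovers each variable up to mixing with certain neighbors. Under weak faithfulness conditions, this network is the moral graph of the latent causal model.

The theorem says nothing about approximate fits, which are all that finite data can provide. It also describes the graph through a combinatorial minimization in which every candidate calls for a new nonlinear fit. This leaves two questions.

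- **Q1.** Can the latent Markov network be found from finite data without searching over graphs?
- **Q2.** How accurately can the latent variables then be recovered?

### 1.1 Our contributions

**An approximate sparsest fit can be wrong.** Without quantitative smoothness constraints, the empty graph predicts the environment with arbitrarily small excess loss, whatever the true graph is (Theorem 3.1).

**Any accurate classifier reveals the network in polynomial time.** We compute the graph from $O(D^2)$ predictions of a black-box environment classifier (Theorem 3.2). The required accuracy is inverse-polynomial in the dimension and the regularity parameters. We impose no bound on degree or treewidth.

**The error in the variables is linear in the excess loss.** This holds for every Lipschitz encoder, invertible or not, followed by a smooth head that respects the graph (Theorem 3.3). Although identifiability rests on second derivatives, no rate is lost to differentiation. Two classification problems therefore suffice to attain the minimax rate (Corollary 3.4 and Theorem 3.5).

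### 1.2 Related work

**Identifiability.** Differentiating log-density ratios twice to identify independent sources goes back to Hyvärinen, Sasaki and Turner [6]. Learning sources by predicting the environment goes back to [5]. Zhang et al. [15] treat dependent variables, and our proof of Theorem 3.3 is a finite-difference version of their argument. Ng et al. [10] identify directed graphs under further assumptions on the noise, again by minimizing edge counts. For single-node interventions, see [13, 14].

**Finite-sample guarantees.** The bounds of [1, 8] concern linear mixing. For nonlinear mixing, the bounds we know of concern independent sources, where there is no graph to learn. Lyu and Fu [9] use numerical differentiation to bound squared cross-derivatives by the square root of the excess risk, assuming a smooth invertible encoder. Jiang [7] studies encoder classes of parametric complexity. Sahu, Banerjee and Wu [11] show that cross-entropy controls the input gradients of smooth classifiers, but not of arbitrary ones. Our Lemma B.2 is a second-order statement of this type, with finite differences replacing smoothness of the classifier.

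**Matrix algebras.** Draisma, Kuhnt and Zwiernik [3] determined the linear symmetries of a Gaussian graphical model. We need a quantitative form of their description, which we prove directly. Removing the radical of an algebra through its trace form is classical [4], and our diagonalization step is standard whitening followed by a random contraction [2]. To our knowledge, recovering a latent graph from these ingredients is new.

### 1.3 Organization

Section 2 sets up the model and Section 3 states the results. Appendix A proves them, using the lemmas in Appendix B.

## 2 Preliminaries

### 2.1 Notation

Write $[d]=\{1,\dots,d\}$, and let $e_i$ be the standard basis vectors. Spaces of matrices and tensors carry the Frobenius inner product. Let $\mathbb S$ be the symmetric $d\times d$ matrices, and put $a\odot b=(ab^\top+ba^\top)/2$. For a vector-valued $F$, the Jacobian is $\nabla F$, and $\nabla^2F(M)=\sum_{i,j}M_{ij}\partial_i\partial_jF$. We call $F$ *$K$-smooth* if it is $C^3$ and its derivatives of orders one to three have operator norm at most $K$.

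A single parameter $K\ge\max\{2,D\}$ bounds the dimension and all regularity constants. We write $x=O^*(y)$ if $\|x\|\le K^Cy$ for a universal constant $C$.

### 2.2 Graphs

Let $G$ be a graph on $[d]$, and let $N[i]$ consist of $i$ and its neighbors. A *non-edge* is a pair of distinct non-adjacent vertices. Let $\mathbb S_G\subseteq\mathbb S$ be the matrices that vanish on non-edges, and let $[M]_G$ be the orthogonal projection of $M$ onto $\mathbb S_G$. Define
$$
l\preceq j\iff N[l]\subseteq N[j],\qquad I(l)=\{j\in[d]:l\preceq j\}.
$$
The set $I(l)$ consists of $l$ and its *intimate neighbors*, in the terminology of [15]. Vertices with equal sets $N[\cdot]$ are *twins*. Each twin class is a clique, and two classes are joined by all possible edges or by none.

### 2.3 The model

We observe $(X,U)$, where $U\in[m]$ is the environment and $X=f(W)\in\mathbb R^D$. The latent vector $W$ lies in $Q=[0,1]^D$. Its first $d\ge1$ coordinates are the variables of interest, denoted $S$. The remaining coordinates are noise, whose conditional law given $S$ does not depend on $U$.

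Given $U=u$, the vector $S$ has a positive density $p_u$ that is Markov with respect to $G$. Let $\Gamma(s)\in\mathbb R^m$ be the vector $(\log\mathbb P(U=u\mid S=s))_u$, centered to sum to zero. Then $\partial_i\partial_j\Gamma=0$ for every non-edge $\{i,j\}$. Define
$$
\mathcal T_\Gamma(s):\mathbb R^d\times\mathbb S_G\to\mathbb R^m,\qquad (a,M)\mapsto\nabla\Gamma(s)a+\nabla^2\Gamma(s)(M).
$$

We use the following assumptions.

- **(A1) Mixing.** The map $f$ is a $K$-Lipschitz diffeomorphism of $\mathbb R^D$, and $v=f^{-1}$ is $K$-smooth.
- **(A2) Regularity.** The map $\Gamma$ is $K$-smooth, and $\mathbb P(U=u\mid S=s)\ge1/K$ for all $u,s$. The marginal density $p$ of $W$ has a $K$-Lipschitz logarithm on $Q$.
- **(A3) Sufficient changes.** For all $s$, we have $\|\mathcal T_\Gamma(s)(a,M)\|\ge\|(a,M)\|/K$.
- **(A4) Connectivity.** The law of $W$, and its conditional laws given any subset of coordinates, satisfy the Poincaré inequality with constant $K$.

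Assumption (A3) is the rank condition of [15] with a named constant. We use (A4) only to recover the variables. Every assumption remains true when $K$ is increased.

**Example 2.1.** For any $G$, take $2d+|E(G)|+1$ equally likely environments and independent uniform noise. One environment is uniform. The others have densities proportional to $e^{s_i}$, to $e^{s_i^2}$, and to $e^{s_is_j}$ for edges $\{i,j\}$. Relative to the uniform environment, the coordinates of $\mathcal T_\Gamma(s)(a,M)$ are
$$
a_i,\qquad 2s_ia_i+2M_{ii},\qquad s_ja_i+s_ia_j+2M_{ij}.
$$
All densities lie in $[1/e,e]$. Hence (A2)–(A4) hold with $K$ polynomial in $D$.

### 2.4 Classifiers and error measures

The *excess cross-entropy* of a classifier $\hat p$ is
$$
\mathcal E(\hat p)=\mathbb E\,D_{\rm KL}\big(\mathbb P(U=\cdot\mid X)\,\|\,\hat p(\cdot\mid X)\big).
$$
Let $\hat R(x)$ be its centered vector of log-probabilities. The true counterpart is $R(x)=\Gamma(v_{1:d}(x))$.

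A *head* for a graph $H$ on $[d]$ is a $K$-smooth map $\Psi:\mathbb R^d\to\mathbb R^m$ with $\partial_k\partial_l\Psi=0$ on the non-edges of $H$. A sum of smooth functions of the cliques of $H$ has this form. A classifier is *$H$-structured* if it equals $\operatorname{softmax}(\Psi(g(x)))$ for such a head and a $K$-Lipschitz encoder $g:\mathbb R^D\to\mathbb R^d$.

For $Z=g(X)$ and a permutation $\pi$ of $[d]$, define
$$
\operatorname{leak}(g,\pi)=\max_l\mathbb E\operatorname{Var}(Z_{\pi(l)}\mid S_{I(l)}),\qquad
\operatorname{sig}(g,\pi)=\min_l\mathbb E\operatorname{Var}(Z_{\pi(l)}\mid W_{-l}).
$$
Zero leakage says that $Z_{\pi(l)}$ is a function of $S_l$ and its intimate neighbors, which is the form of identifiability in [15]. A lower bound on the signal says that $Z_{\pi(l)}$ does depend on $S_l$. It prevents an encoder from reducing its leakage by shrinking.

## 3 Main results

### 3.1 Small cross-entropy does not make the sparsest fit correct

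**Theorem 3.1.** *Assume (A1) and (A2). For every $\varepsilon>0$, there are a $1$-Lipschitz encoder $g$ and a $C^\infty$ map $\Psi$ depending only on its first argument such that $\mathcal E(\operatorname{softmax}(\Psi\circ g))\le\varepsilon$.*

*Proof.* See Appendix A.1.

Such a $\Psi$ respects the empty graph. The sparsity principle therefore needs derivative bounds to survive any fitting error.

### 3.2 Recovering the network from an arbitrary classifier

The next algorithm uses only a classifier's predictions. Its parameters are $\theta=K^{-c_1}$ and $\tau=K^{-c_2}$, for suitable universal constants $c_1,c_2$. For a linear map $T$, let $\operatorname{Ker}(T)$ be the orthogonal projector onto the eigenspaces of $T^\top T$ with eigenvalue at most $\theta^2$.

**Algorithm 1.** The input is a classifier $\hat p$ and one observation $x$.

1. *Derivatives.* For $i,j\in[D]$, form
$$
\frac{\hat R(x+\tau e_i)-\hat R(x)}{\tau},\qquad
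\frac{\hat R(x+\tau e_i+\tau e_j)-\hat R(x+\tau e_i)-\hat R(x+\tau e_j)+\hat R(x)}{\tau^2}.
$$
These give estimates $\Delta_1$ and $\Delta_2$ of $\nabla R(x)$ and $\nabla^2R(x)$. Let the columns of $V$ be the right singular vectors of $\Delta_1$ with singular value above $\theta$. Their number is the estimate of $d$.

2. *Normal curvature.* Set $P_0=\operatorname{Ker}((\Delta_1V)^\top)$ and, on $\mathbb S$,
$$P_1=\operatorname{Ker}\big(M\mapsto P_0\Delta_2(VMV^\top)\big).$$

3. *Symmetries.* With $\mathcal L_A(M)=AM+MA^\top$, set, on $\mathbb R^{d\times d}$,
$$P_2=\operatorname{Ker}\big(A\mapsto(\mathrm{Id}-P_1)\mathcal L_AP_1\big).$$

4. *Center.* Let $b_A$ be the bilinear form $(B,B')\mapsto\operatorname{tr}\big([A,P_2B]\,(P_2B')\big)$, where $[\cdot,\cdot]$ is the commutator. Set
$$P_3=\operatorname{Ker}\big(A\mapsto(A-P_2A,\ b_A)\big).$$

5. *Twin classes.* Let $F_1,\dots,F_q$ be the eigenvectors of the form $(A,B)\mapsto\operatorname{tr}((P_3A)(P_3B))$ with eigenvalue above $\theta$, scaled so that $\operatorname{tr}(F_aF_b)=\delta_{ab}$. Draw $\xi\sim\mathcal N(0,\mathrm{Id}_q)$ and put $F_\xi=\sum_a\xi_aF_a$. Let $o_1,\dots,o_q$ be orthonormal eigenvectors of
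$$\Sigma_{ab}=\tfrac12\operatorname{tr}\big(F_\xi(F_aF_b+F_bF_a)\big).$$
Set $Y_c=\sum_a(o_c)_aF_a$ and $E_c=\operatorname{tr}(Y_c)Y_c$.

6. *Output.* For each $c$, create a clique whose size is the integer nearest to $\operatorname{tr}E_c$. For $c\ne c'$, let $\mathcal B_{cc'}(M)=E_cME_{c'}^\top+E_{c'}ME_c^\top$. Join the two cliques completely if the operator $P_1\mathcal B_{cc'}P_1$ has trace below $1/2$.

**Theorem 3.2.** *There is a universal constant $C$ with the following property. Assume (A1)–(A3), and let $\hat p$ be any measurable classifier with $\mathcal E(\hat p)\le K^{-C}$. Given an independent draw of $X$, Algorithm 1 outputs a graph isomorphic to $G$ with probability at least $1-1/K$. It makes $O(D^2)$ queries. Its remaining work is polynomially many arithmetic operations and a constant number of spectral decompositions, on matrices of size polynomial in $D$ and $m$.*

*Proof.* See Appendix A.2.

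**Remark.** The algorithm needs $K$, but not $d$ or the number of edges. Replacing $K$ by $\max\{K,1/\delta\}$ gives failure probability $\delta$.

Step 2 finds the matrices supported on non-edges, written in an unknown basis. One could try to find that basis by diagonalizing a random symmetry from Step 3. These symmetries are block triangular, however, and their eigenvectors can be badly conditioned. Traces see only the diagonal blocks, so the algorithm reads off the graph without finding the basis.

### 3.3 Recovering the variables under head smoothness

**Theorem 3.3.** *There is a universal constant $C$ with the following property. Assume (A1)–(A4). Let $H$ be a graph on $[d]$ with at most as many edges as $G$. Let $\hat p$ be an $H$-structured classifier with encoder $g$ and $\mathcal E(\hat p)\le K^{-C}$. Then there is an isomorphism $\pi:G\to H$ such that*
$$
\operatorname{leak}(g,\pi)\le K^C\,\mathcal E(\hat p),\qquad \operatorname{sig}(g,\pi)\ge K^{-C}.
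$$

*Proof.* See Appendix A.3.

**Remark.** The encoder need not be differentiable or invertible, so it may be a ReLU network. The head need not satisfy any rank condition. The bound is linear because mixed differences of $\Gamma$ along a non-edge vanish exactly, at every step size. The proof can therefore use a step that does not shrink with $\mathcal E(\hat p)$.

### 3.4 Implications for sample complexity

Consider the following two-stage estimator. Minimize the empirical cross-entropy over a finite class $\mathcal F_0$ using $n$ samples. Run Algorithm 1 on one more sample to obtain $H$. Then use $n$ fresh samples to minimize it over a finite class $\mathcal F_H$ of $H$-structured classifiers.

**Corollary 3.4.** *Assume (A1)–(A4). Suppose that $\mathcal F_0$, and every $\mathcal F_H$ with $H\cong G$, has at most $e^\Lambda$ members and contains a classifier with excess loss at most $\alpha$. Suppose that all their predicted probabilities are at least $1/K$ on $f(Q)$. Put $r_n=\alpha+(\Lambda+1)/n$. If $r_n\le K^{-C}$, then with probability at least $1-3/K$ there is an isomorphism $\pi:G\to H$ with*
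$$
\operatorname{leak}(g,\pi)\le K^Cr_n,\qquad \operatorname{sig}(g,\pi)\ge K^{-C}.
$$

*Proof.* See Appendix A.4.

For networks described by $\Lambda$ bits that contain the truth, $\mathrm{poly}(K)\,\Lambda/\varepsilon$ samples thus give the exact graph and leakage at most $\varepsilon$, for $\varepsilon\le1$.

### 3.5 Rate optimality

For an integer $\beta\ge3$, let $\mathcal P_\beta(G)$ consist of the models that satisfy (A1)–(A4) and the following conditions:

- $f(Q)\subseteq[-K,K]^D$;
- $\Gamma$ extends to a head for $G$;
- this extension and $v$ have derivatives of orders $1,\dots,\beta$ bounded by $K$.

Call an encoder *$(r,M)$-accurate* if it is $M$-Lipschitz and some permutation gives leakage at most $r$ and signal at least $1/M$.

**Theorem 3.5.** *Fix $D$, $\beta$ and $K$, and let $n$ be large.*

*(i) There are a constant $M$ and an estimator that does not know $d$ or $G$ with the following guarantee. For every $G$ and every model in $\mathcal P_\beta(G)$, with probability at least $0.9$ it returns a graph isomorphic to $G$ and an $(Mn^{-2\beta/(2\beta+D)},M)$-accurate encoder.*

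*(ii) Suppose $G$ is not complete and $K\ge K_0(D,\beta)$. For every $M\ge1$ there is $c>0$ such that every estimator, even one that knows $G$, fails to be $(cn^{-2\beta/(2\beta+D)},M)$-accurate with probability at least $1/2$ on some model in $\mathcal P_\beta(G)$.*

*Proof.* See Appendix A.5.

## 4 Conclusion

Under sufficient changes, learning a latent Markov network reduces in polynomial time to predicting the environment. A second prediction problem recovers the variables at the optimal rate. Our results do not bound the cost of training the two classifiers, and they do not orient edges. They assume a bounded latent domain, overlapping environments, and observations that have a density. We have not optimized the polynomial exponents.

## Appendix A. Proofs of the main results

We abbreviate $\mathcal E=\mathcal E(\hat p)$. Until $\tau$ is fixed, the exponents hidden in $O^*$ do not depend on it. The phrase "for small $\tau$" means $\tau\le K^{-c}$ with $c$ a large universal constant.

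### A.1 Proof of Theorem 3.1

Partition $Q$ into cubes of side $\rho$, numbered $a=1,2,\dots$. Choose a Lipschitz function $\varphi$ on $\mathbb R^D$ that equals $a$ on the concentric subcube of side $(1-\rho)\rho$. Put $g=(\varphi\circ v/L,0,\dots,0)$, with $L$ large enough that $g$ is $1$-Lipschitz.

Choose a smooth curve $\psi$ in the convex hull of the range of $\Gamma$ such that $\psi(a/L)$ is the value of $\Gamma$ at the center of cube $a$. Set $\Psi(z)=\psi(z_1)$. Each coordinate of log-softmax is concave, so all predicted probabilities are at least $1/K$. The pointwise KL divergence is therefore at most $\log K$. As $\rho\to0$, it tends to zero uniformly on the subcubes, whose total probability tends to one. ∎

### A.2 Proof of Theorem 3.2

By Lemma B.2, with probability at least $1-1/(2K)$, the estimates $\Delta_1,\Delta_2$ have error $\eta=O^*(\tau)$. Work on this event and put $s=v_{1:d}(x)$.

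Call a linear map *gapped* if its nonzero singular values are at least $K^{-C}$ for a universal $C$ independent of $c_1,c_2$. Equivalently, the distance from any $A$ to the kernel is $O^*(\|TA\|)$. We first analyze the steps with exact derivatives and exact kernels, and then account for the errors.

**Step 1.** The matrix $\nabla R(x)=\nabla\Gamma(s)\nabla v_{1:d}(x)$ has rank $d$, with nonzero singular values at least $K^{-2}$. Hence $V$ has $d$ columns when $\eta<\theta\le K^{-2}/4$. Moreover, $\sigma_{\min}(\nabla R(x)V)\ge K^{-2}/2$.

Fix this computed $V$ and let $J=\nabla v_{1:d}(x)V$. Then $\|J\|\le K$ and $\|J^{-1}\|\le2K^3$. We use bars for latent coordinates:
$$
\bar M=JMJ^\top\ \text{ for elements of }\mathbb S,\qquad \bar A=JAJ^{-1}\ \text{ for the matrices in Steps 3–6}.
$$
Both changes of coordinates distort norms by a factor $O^*(1)$.

**Step 2.** The map $(\nabla R(x)V)^\top$ is gapped, and $P_0$ projects onto the orthogonal complement of the range of $\nabla\Gamma(s)$. In the chain rule for $\nabla^2R$, the term containing $\nabla^2v$ lies in that range. Thus
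$$
P_0\nabla^2R(x)(VMV^\top)=P_0\nabla^2\Gamma(s)([\bar M]_G).
$$
The norm of this vector is $\min_a\|\mathcal T_\Gamma(s)(a,[\bar M]_G)\|\ge\|[\bar M]_G\|/K$. So the map defining $P_1$ is gapped, with kernel
$$\mathcal N=\{M:\bar M\in\mathbb S_G^\perp\}.$$
The matrices $e_i\odot e_j$, over non-edges $\{i,j\}$, form a basis of $\mathbb S_G^\perp$.

**Step 3.** Define
$$\mathcal A=\{A:\bar A_{ki}=0\text{ unless }k\preceq i\}.$$
This is an algebra containing the identity, because $\preceq$ is reflexive and transitive.

Suppose $\{i,j\}$ is a non-edge, $k\preceq i$ and $l\preceq j$. Then $j\notin N[k]$, so $k\notin N[j]$, and so $k\notin N[l]$. Hence
$$
\bar Ae_i\odot\bar Be_j\in\mathbb S_G^\perp\qquad\text{for all }A,B\in\mathcal A.\tag{1}
$$
In particular, $\mathcal L_A$ preserves $\mathcal N$ for $A\in\mathcal A$.

Conversely, let $A$ be arbitrary and let $k\not\preceq i$. Choose $j\in N[k]\setminus N[i]$. Then $\bar M=2e_i\odot e_j$ lies in $\mathbb S_G^\perp$. The $(k,j)$ entry of $\bar A\bar M+\bar M\bar A^\top$ is $(1+\delta_{kj})\bar A_{ki}$, and this position is not a non-edge. Therefore
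$$|\bar A_{ki}|=O^*\big(\|(\mathrm{Id}-P_1)\mathcal L_AP_1\|\big).$$
So the map defining $P_2$ is gapped, with kernel $\mathcal A$.

**Step 4.** For $A\in\mathcal A$, let $\bar A_c$ be the diagonal block of $\bar A$ on the twin class $c$. If $k\preceq j\preceq i$ and $k,i$ are twins, then $j$ is their twin. Hence $(\bar A\bar B)_c=\bar A_c\bar B_c$ on $\mathcal A$. For $A,B,B'\in\mathcal A$, this gives
$$
b_A(B,B')=\sum_c\operatorname{tr}\big([\bar A_c,\bar B_c]\bar B'_c\big).
$$
This vanishes if every $\bar A_c$ is a multiple of the identity.

Taking $\bar B,\bar B'$ to be matrix units within one block extracts every off-diagonal entry of $\bar A_c$ and every difference of its diagonal entries. For a general $A$, replacing it by $P_2A$ changes $b_A$ by $O^*(\|A-P_2A\|)$. So the map defining $P_3$ is gapped, with kernel
$$
\mathcal Z=\{A\in\mathcal A:\ \bar A_c=\lambda_c(A)\,\mathrm{Id}\text{ for some scalars }\lambda_c(A)\}.
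$$

**Step 5.** Let $n_c$ be the size of class $c$. On $\mathcal Z$,
$$
\operatorname{tr}(AB)=\sum_cn_c\lambda_c(A)\lambda_c(B),\qquad
\operatorname{tr}(ABB')=\sum_cn_c\lambda_c(A)\lambda_c(B)\lambda_c(B').
$$
The map $A\mapsto(\lambda_c(A))_c$ has a right inverse of norm $O^*(1)$, obtained by taking $\bar A$ diagonal. The form in Step 5 is therefore positive semidefinite and gapped, and its rank $q$ is the number of twin classes.

Let $F_1,\dots,F_q$ be any elements of $\mathcal Z$ with $\operatorname{tr}(F_aF_b)=\delta_{ab}$. The matrix $O_{ac}=\sqrt{n_c}\,\lambda_c(F_a)$ is orthogonal, and
$$
\Sigma=O\operatorname{diag}\big((O^\top\xi)_c/\sqrt{n_c}\big)O^\top.
$$
Its eigenvalues are independent centered Gaussians with variance at least $1/d$. With probability at least $1-1/(2K)$, they are $K^{-6}$-separated and $\|\xi\|\le K^2$. On this event, the vectors $o_c$ are the columns of $O$, up to order and sign. Thus $\lambda_{c'}(Y_c)=\pm\delta_{cc'}/\sqrt{n_c}$, which gives
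$$\lambda_{c'}(E_c)=\delta_{cc'},\qquad\operatorname{tr}E_c=n_c.$$

**Step 6.** Put $A=E_c$ and $B=E_{c'}$. In latent coordinates, $\mathcal B_{cc'}$ sends $e_i\odot e_j$ to
$$\bar Ae_i\odot\bar Be_j+\bar Be_i\odot\bar Ae_j.$$
By (1), it preserves $\mathcal N$.

The endpoints of a non-edge $\{i,j\}$ are incomparable under $\preceq$. So $\bar A$ and $\bar B$ vanish at positions $(i,j)$ and $(j,i)$. The coefficient of $e_i\odot e_j$ in its own image is then $\bar A_{ii}\bar B_{jj}+\bar B_{ii}\bar A_{jj}$. Summing over non-edges,
$$
\operatorname{tr}(P_1\mathcal B_{cc'}P_1)=\#\{\text{non-edges between classes }c\text{ and }c'\}.
$$
This is $0$ or $n_cn_{c'}$, so the exact computation returns $G$.

**Perturbation.** Fix $c_1$ so that $\theta\le K^{-2}/4$ and all the gaps above are at least $2\theta$. Each map in Steps 2–5 is a polynomial of bounded degree in the derivative estimates and the earlier projectors. Four applications of Lemma B.3 show that the computed $P_0,\dots,P_3$ have error $O^*(\eta)$. By Weyl's inequality, $q$ is correct for small $\tau$.

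The computed $F_a$ have norm at most $\theta^{-1/2}$ and lie in the range of the computed $P_3$. Projecting them onto $\mathcal Z$ moves them by $O^*(\eta)$. The Gram matrix of the projections under $\operatorname{tr}(AB)$ is therefore $\mathrm{Id}+O^*(\eta)$. Multiplying by its inverse square root gives an exact system as in Step 5. This system is within $O^*(\eta)$ of the computed one and is independent of $\xi$.

On the event in Step 5 for this exact system, the computed $\Sigma$ has error $O^*(\eta)$. The eigenvalue separation gives the same order of error for its eigenvectors, up to sign. All traces in Step 6 then have error $O^*(\eta)=O^*(\tau)$. This is below $1/2$ when $c_2$ is large. ∎

### A.3 Proof of Theorem 3.3

Center $\Psi$, which preserves its properties and the classifier. Put $h=g\circ f$, a $K^2$-Lipschitz map, and
$$\zeta(w)=\Psi(h(w))-\Gamma(w_{1:d}).$$
For small $\tau$, (A2) gives, for every $F\ge0$ and every fixed $y$ with $\|y\|\le2\tau$,
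$$
\mathbb E[F(W+y);\,W+y\in Q]\le2\,\mathbb EF(W).\tag{2}
$$

For $w\in Q$, set $t_i=\tau$ if $w_i\le1/2$, and $t_i=-\tau$ otherwise. Call $w$ *good* if $\|\zeta\|\le\tau^3$ at the points $w$, $w+t_ie_i$ and $w+t_ie_i+t_je_j$ for all $i,j\in[d]$, including $i=j$. Lemma B.1, inequality (2) and a union bound give
$$
\mathbb P(W\text{ is not good})=O^*(\mathcal E/\tau^6).\tag{3}
$$

**Step 1: the head inherits sufficient changes.** Fix a good $w$, and put $s=w_{1:d}$ and $z=h(w)$. Let $B$ be the $d\times d$ matrix with columns
$$b_i=\big(h(w+t_ie_i)-h(w)\big)/t_i.$$
Then $B=O^*(1)$, and Taylor's formula gives
$$
\nabla\Gamma(s)=\nabla\Psi(z)B+O^*(\tau).\tag{4}
$$
For small $\tau$, (A3) implies $\sigma_{\min}(B)\ge1/(2K^2)$ and $\sigma_{\min}(\nabla\Psi(z))^{-1}=O^*(1)$.

Let $y_{ij}=h(w+t_ie_i+t_je_j)-z-t_ib_i-t_jb_j$, which is $O^*(\tau)$. Define $\mathcal T_\Psi(z)$ on $\mathbb R^d\times\mathbb S_H$ as in Section 2.3. Apply Lemma B.4 and divide by $t_it_j$ to obtain
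$$
\partial_i\partial_j\Gamma(s)=\widetilde{\mathcal T}_{ij}\Big(\frac{y_{ij}}{t_it_j},[b_i\odot b_j]_H\Big)+O^*(\tau),
\qquad \widetilde{\mathcal T}_{ij}=\mathcal T_\Psi(z)+O^*(\tau).
$$
The lower bound on $\sigma_{\min}(\nabla\Psi(z))$ now gives $y_{ij}/(t_it_j)=O^*(1)$. We may therefore replace $\widetilde{\mathcal T}_{ij}$ by $\mathcal T_\Psi(z)$. Together with (4), this yields
$$\mathcal T_\Gamma(s)=\mathcal T_\Psi(z)L+O^*(\tau)$$
for a linear map $L:\mathbb R^d\times\mathbb S_G\to\mathbb R^d\times\mathbb S_H$ of norm $O^*(1)$.

By (A3), $L$ is injective. Since $|E(H)|\le|E(G)|$, the edge counts are equal and $L$ is bijective. Hence
$$
\sigma_{\min}(\mathcal T_\Psi(z))^{-1}\le2K\|L\|=O^*(1).\tag{5}
$$

**Step 2: local separation.** Let $\gamma=1/(4K^3)$. Zeroing the entries of $B$ of magnitude below $\gamma$ changes it by less than $\sigma_{\min}(B)$, so the result is invertible. Expanding its determinant gives a permutation $\pi_w$ with
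$$|B_{\pi_w(i),i}|\ge\gamma\qquad\text{for all }i.$$
Take the first such permutation in a fixed ordering.

Let $\{i,j\}$ be a non-edge of $G$, and let $|t|\le\tau$ with $w+te_j\in Q$. Put $a=h(w+te_j)-h(w)$. Let $\delta$ be the largest value of $\|\zeta\|$ at the four corners of the rectangle based at $w$ with sides $t_ie_i$ and $te_j$.

The mixed difference of $\Gamma$ over this rectangle is zero. Lemma B.4 and (5) therefore give
$$[a\odot b_i]_H=O^*(\delta/\tau).$$
Write $k_0=\pi_w(i)$. The $(k_0,k_0)$ entry of this matrix is $a_{k_0}B_{k_0i}$. For a neighbor $k$ of $k_0$ in $H$, the $(k,k_0)$ entry is $(a_kB_{k_0i}+a_{k_0}B_{ki})/2$. It follows that
$$
a_k=O^*(\delta/\tau)\qquad\text{for all }k\in N_H[\pi_w(i)].\tag{6}
$$

Taking $t=t_j$ gives $B_{kj}=O^*(\tau)$ for these $k$. For small $\tau$, this forces $\pi_w(j)\notin N_H[\pi_w(i)]$. So $\pi_w$ maps non-edges to non-edges. Since the edge counts agree, it is an isomorphism.

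Now let $j\in[d]\setminus I(l)$, and choose $i\in N[l]\setminus N[j]$. Then (6) applies with $k=\pi_w(l)$. Using also that $h$ is Lipschitz, we obtain
$$
h_{\pi_w(l)}(w+te_j)-h_{\pi_w(l)}(w)=O^*\big(\min\{1,\delta\}/\tau\big),\tag{7}
$$
$$
B_{\pi_w(l),j}=O^*(\tau).\tag{8}
$$

For a noise coordinate $j>d$, we have
$$\zeta(w+te_j)-\zeta(w)=(\nabla\Psi(z)+O^*(\tau))a.$$
So (7) holds for these $j$ too, with $\delta$ the larger value of $\|\zeta\|$ at the two endpoints.

**Step 3: nearby good points agree.** The *type* of a good point $w$ is the map that sends $k$ to the twin class of $\pi_w^{-1}(k)$. Let $w,w'$ be good, with $\|w-w'\|\le\tau$ and matrices $B,B'$. By (4),
$$\nabla\Psi(z)(B-B')=O^*(\tau),$$
so $B-B'=O^*(\tau)$.

Suppose $k=\pi_w(l)=\pi_{w'}(l')$. For small $\tau$, we have $|B_{kl'}|\ge\gamma/2$, and (8) forces $l\preceq l'$. By symmetry, $l'\preceq l$. So $w$ and $w'$ have the same type.

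**Step 4: one type carries almost all the mass.** Fix $\tau=K^{-c}$ small enough for the preceding steps, and absorb its powers into $O^*$.

Let $\Omega$ be the set of good points whose type belongs to a given collection. By Step 3, its indicator can change along a step of length at most $\tau$ only if one endpoint is not good. Lemma B.5 with $I=\emptyset$, together with (2) and (3), gives
$$
\mathbb P(\Omega)(1-\mathbb P(\Omega))=O^*(\mathcal E).\tag{9}
$$
Take $\mathcal E$ so small that the right side is below $2/9$ and the good set has probability at least $2/3$. If every type had probability below $1/3$, some union of types would have probability in $[1/3,2/3]$, contradicting (9). So one type has probability at least $1/3$. Let $\Omega$ now denote its set of points. By (9), $\mathbb P(\Omega^c)=O^*(\mathcal E)$.

**Step 5: conclusion.** The matrix with entries $\mathbb P(\pi_W(l)=k\mid W\in\Omega)$ is doubly stochastic. By the theorems of Birkhoff and Carathéodory, it is a convex combination of at most $d^2$ permutation matrices. Hence some $\pi$ satisfies
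$$
\mathbb P(\pi_W(l)=\pi(l)\mid W\in\Omega)\ge d^{-2}\qquad\text{for all }l.\tag{10}
$$
This $\pi$ differs from each $\pi_w$, $w\in\Omega$, only by a permutation of twins. It is therefore an isomorphism. Since twins have the same set $I(l)$, the bound (7) holds on $\Omega$ with $\pi$ in place of $\pi_w$.

Square (7) and integrate over $\Omega$, using (2) and Lemma B.1. On $\Omega^c$, bound the increment by $K^2\tau$. In the notation of Lemma B.5, this gives
$$\mathcal D_j(h_{\pi(l)})=O^*(\mathcal E)\qquad\text{for all }j\in[D]\setminus I(l).$$
That lemma, with $I=I(l)$, proves the leakage bound.

For the signal, let $F=h_{\pi(l)}-\mathbb E[h_{\pi(l)}(W)\mid W_{-l}]$. By (10), and by (2) for each sign of $t_l$,
$$
\frac{\gamma^2\tau^2}{3d^2}\le\mathbb E\big(F(W+t_le_l)-F(W)\big)^2\le10\,\mathbb EF(W)^2.
$$
Since $\mathbb EF(W)^2=\mathbb E\operatorname{Var}(Z_{\pi(l)}\mid W_{-l})$, the signal bound follows. ∎

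### A.4 Proof of Corollary 3.4

For a member $\hat p$ of either class, let $\ell=\log\big(\mathbb P(U\mid X)/\hat p(U\mid X)\big)$. Then $|\ell|\le\log K$ and $\mathbb Ee^{-\ell}=1$. Since $e^{-y}-1+y\ge y^2/(2+|y|)$,
$$
\mathcal E(\hat p)=\mathbb E[e^{-\ell}-1+\ell]\ge\frac{\mathbb E\ell^2}{2+\log K}.\tag{11}
$$
Apply Bernstein's inequality and a union bound over the class. With probability at least $1-1/K$, every empirical mean of $\ell$ is within $\mathcal E(\hat p)/2+O^*((\Lambda+1)/n)$ of $\mathcal E(\hat p)$. The empirical minimizer then has excess loss $O^*(r_n)$. Apply this in both stages, together with Theorems 3.2 and 3.3. ∎

### A.5 Proof of Theorem 3.5

**Upper bound.** The Bayes classifier of a model in $\mathcal P_\beta(H)$ is $H$-structured. On $[-K,K]^D$, the log-probabilities of all these classifiers lie in a fixed ball of $C^\beta$. That ball has sup-norm metric entropy $O(\delta^{-D/\beta})$.

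Let $\mathcal F_H$ be a $\delta$-net chosen from these Bayes classifiers. Let $\mathcal F_0$ be the union of the nets over all graphs on at most $D$ vertices. By the identity in (11), the approximation error is at most $\delta^2$ for $\delta\le1$. Take $\delta=n^{-\beta/(2\beta+D)}$ and apply Corollary 3.4, with $K$ replaced by a sufficiently large constant.

**Lower bound: construction.** Use the latent laws of Example 2.1. Extend $\Gamma$ to a head by composing each coordinate with a smooth compactly supported function that is the identity on $[0,1]$. Fix a non-edge $\{l,j\}$ and put $I=I(l)$, so that $j\notin I$.

Let $1/\rho$ be an even integer. Partition $Q^-=\{x\in Q:x_j\le1/2\}$ into $L=\rho^{-D}/2$ cubes of side $\rho$. The *core* of a cube is its concentric subcube of relative volume $1-\kappa$, where $\kappa$ will depend only on $M$ and $D$.

Let $\chi$ be smooth, compactly supported inside the unit cube, and equal to one near its core. The vector field
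$$\partial_j(y_j\chi)\,e_l-\partial_l(y_j\chi)\,e_j$$
is divergence-free and equals $e_l$ near the core. Run its flow for time $b\rho^{\beta-1}$. For $\omega\in\{0,1\}^L$, let $v_\omega$ be the rescaled copy of this flow map on each cube $a$ with $\omega_a=1$, and the identity elsewhere.

For a small constant $b=b(\kappa,D,\beta)$, the derivatives of $v_\omega-\mathrm{id}$ of orders $1,\dots,\beta$ are at most $1/2$. The model with $f=v_\omega^{-1}$ thus lies in $\mathcal P_\beta(G)$ for $K\ge K_0$. Each $v_\omega$ preserves volume and maps $Q$ onto itself. It translates active cores by $te_l$, where $t=b\rho^\beta$, and it moves every point by $O(t)$. Hence any two of these models have KL divergence $O(t^2)$ per observation.

**An accurate coordinate determines many bits.** Call an $M$-Lipschitz function $Z:Q\to\mathbb R$ *compatible* with $\omega$ if, in that model,
$$
\mathbb E\operatorname{Var}(Z(X)\mid S_I)\le c_0t^2,\qquad\mathbb E\operatorname{Var}(Z(X)\mid W_{-l})\ge1/M.
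$$
Here $c_0\le1$ will be chosen small. In what follows, $C$ depends only on $D$, and norms refer to Lebesgue measure.

Let $\varphi(x_I)$ be the average of $Z$ over the remaining coordinates in $Q\setminus Q^-$, regarded as a function on $Q$. It is $M$-Lipschitz and is determined by $Z$ alone.

Compatibility gives a function $\varphi_0$ of $x_I$ with $\|Z-\varphi_0\circ v_\omega\|_2^2\le Cc_0t^2$. Since $v_\omega$ is the identity outside $Q^-$, Jensen's inequality gives $\|\varphi-\varphi_0\|_2^2\le Cc_0t^2$. Therefore
$$
\|Z-\varphi\circ v_\omega\|_2^2\le Cc_0t^2.\tag{12}
$$
For small $t$, the signal condition then implies that the variance of $\varphi$ in $x_l$, averaged over the other coordinates, is at least $1/(CM)$.

On a line in direction $e_l$, the moving average of $\varphi$ over windows of length $t$ has derivative $\Delta_t\varphi/t$, where $\Delta_t\varphi(x)=\varphi(x+te_l)-\varphi(x)$. Every value of $\varphi$ is within $Mt$ of such an average. Hence
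$$
\operatorname{Var}_{x_l}\varphi\le\frac{2}{t^2}\int_0^{1-t}(\Delta_t\varphi)^2\,dx_l+8M^2t^2.
$$
Since $\varphi$ does not depend on $x_j$, the integral of $(\Delta_t\varphi)^2$ over $Q^-\cap\{x_l\le1-t\}$ is at least $t^2/(CM)$. Points outside the cores contribute at most $\kappa M^2t^2$. Choose $\kappa=1/(2CM^3)$.

Let $d_a$ be the integral of $(\Delta_t\varphi)^2$ over core $a$. Then $\sum_ad_a\ge c't^2$ for some $c'=c'(M,D)>0$, and each $d_a\le M^2t^2/L$. The set
$$\mathcal I=\{a:d_a\ge c't^2/(2L)\}$$
therefore has at least $c'L/(2M^2)$ elements.

Decode $\omega_a$ according to whether $Z$ is closer to $\varphi$ or to $\varphi(\cdot+te_l)$ in $L^2$ of core $a$. A mistake contributes at least $d_a/4$ to the left side of (12). For small $c_0$, at most a quarter of the bits in $\mathcal I$ are wrong. Both $\mathcal I$ and the decoded bits depend on $Z$ alone. By Hoeffding's inequality, $Z$ is compatible with at most a fraction $e^{-c''L}$ of all $\omega$, where $c''=c'/(16M^2)$.

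**Conclusion.** A $(c_0t^2,M)$-accurate encoder has a compatible coordinate. Any one encoder is thus accurate for at most a fraction $de^{-c''L}$ of the models. For uniform $\omega$, the mutual information between $\omega$ and the sample is $O(nt^2)$. Fano's inequality bounds the success probability by
$$
\frac{O(nt^2)+\log2}{c''L-\log d}.
$$
This is below $1/2$ when $\rho$ is a sufficiently small multiple of $n^{-1/(2\beta+D)}$ and $n$ is large. For this choice, $t^2\asymp n^{-2\beta/(2\beta+D)}$. ∎

## Appendix B. Supporting lemmas

**Lemma B.1.** *Under (A2), every classifier satisfies $\mathbb E\min\{1,\|\hat R(X)-R(X)\|^2\}\le16K\mathcal E(\hat p)$. The norm is read as infinite where a predicted probability is zero.*

*Proof.* Fix $x$. Let $a_u$ and $\hat a_u$ be the true and predicted probabilities, and let $k$ be their KL divergence. Then $\sum_u(\sqrt{a_u}-\sqrt{\hat a_u})^2\le k$. If $k\le1/(4K)$, then $\hat a_u\ge1/(4K)$, and so
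$$|\log a_u-\log\hat a_u|\le4\sqrt K\,\big|\sqrt{a_u}-\sqrt{\hat a_u}\big|.$$
Centering does not increase norms, so $\|\hat R(x)-R(x)\|^2\le16Kk$. If $k>1/(4K)$, then $1\le16Kk$. Take expectations. ∎

**Lemma B.2.** *Assume (A1) and (A2), and let $\tau$ be small. Except with probability $O^*(\tau+\mathcal E(\hat p)/\tau^6)$, the estimates in Algorithm 1 satisfy $\Delta_1=\nabla R(X)+O^*(\tau)$ and $\Delta_2=\nabla^2R(X)+O^*(\tau)$.*

*Proof.* A density on $[0,1]$ with $K$-Lipschitz logarithm is at most $eK$. So, except with probability $O^*(\tau)$, the point $W$ is at distance at least $2K\tau$ from $\partial Q$. In that case the ball of radius $2\tau$ about $X$ lies in $f(Q)$.

The density of $X$ is $p(v(x))|\det\nabla v(x)|$, and its logarithm has gradient $O^*(1)$. For small $\tau$, it varies by a factor of at most two on that ball. By Lemma B.1 and a union bound, $\|\hat R-R\|\le\tau^3$ at all $O(D^2)$ query points, except with further probability $O^*(\mathcal E(\hat p)/\tau^6)$.

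The first three derivatives of $R$ are $O^*(1)$. Taylor's formula for $R$ completes the proof. ∎

**Lemma B.3.** *Suppose the nonzero singular values of $T$ are at least $2\theta$, and $\|\hat T-T\|_{\rm op}\le\eta<\theta$. Then $\operatorname{Ker}(\hat T)$ is within $\eta/\theta$, in operator norm, of the orthogonal projector onto $\ker T$.*

*Proof.* By Weyl's inequality, the two projectors have the same rank. For a unit vector $a\in\ker T$,
$$\theta\,\|a-\operatorname{Ker}(\hat T)a\|\le\|\hat Ta\|\le\eta.$$
For orthogonal projectors of equal rank, the supremum of $\|a-\operatorname{Ker}(\hat T)a\|$ over such $a$ equals the norm of their difference. ∎

**Lemma B.4.** *Let $\Psi$ be a head for $H$, and let $\|a\|,\|b\|,\|y\|\le\rho$. There is a linear map $\widetilde{\mathcal T}=\mathcal T_\Psi(z)+O^*(\rho)$ on $\mathbb R^d\times\mathbb S_H$ such that*
$$
\Psi(z+a+b+y)-\Psi(z+a)-\Psi(z+b)+\Psi(z)=\widetilde{\mathcal T}\big(y,[a\odot b]_H\big).
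$$

*Proof.* Add and subtract $\Psi(z+a+b)$, and set
$$
\widetilde{\mathcal T}(y',M)=\int_0^1\nabla\Psi(z+a+b+ty)\,y'\,dt+\int_0^1\!\!\int_0^1\nabla^2\Psi(z+ta+t'b)(M)\,dt\,dt'.
$$
The identity holds because $\nabla^2\Psi(a\odot b)=\nabla^2\Psi([a\odot b]_H)$ at every point. The estimate follows from $K$-smoothness. ∎

**Lemma B.5.** *Assume (A2) and (A4), and let $\tau\le K^{-4}$. For a bounded measurable $F:Q\to\mathbb R$, define*
$$
\mathcal D_j(F)=\sup_{|t|\le\tau}\mathbb E\big[(F(W+te_j)-F(W))^2;\ W+te_j\in Q\big].
$$
*Then, for every $I\subseteq[D]$,*
$$\mathbb E\operatorname{Var}(F(W)\mid W_I)=O^*\Big(\tau^{-2}\sum_{j\notin I}\mathcal D_j(F)\Big).$$

*Proof.* Let $Y$ be uniform on $Q$ and independent of $W$. For $A\subseteq I^c$, obtain $w^A$ from $w$ by replacing $w_j$ with $(1-\tau)w_j+\tau Y_j$ for every $j\in A$. For each fixed $Y\in Q$, this map sends $Q$ into $Q$, has Jacobian determinant at least $(1-\tau)^D$, and moves points by at most $\sqrt D\,\tau$. So $W^A$ has density at most $2p$.

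Put $\widetilde F(w)=\mathbb E_YF(w^{I^c})$. Pass from $W$ to $W^{I^c}$ one coordinate at a time. Given its starting point, each step has density at most $1/\tau$ on $[-\tau,\tau]$. The increment of $F$ in coordinate $j$ therefore has second moment at most $4\mathcal D_j(F)$. Consequently,
$$\mathbb E(F(W)-\widetilde F(W))^2\le4D\sum_{j\notin I}\mathcal D_j(F).$$

The function $\widetilde F$ is Lipschitz in $w_{I^c}$. For $j\notin I$, almost everywhere,
$$
\partial_j\widetilde F(w)=\frac{1-\tau}{\tau}\,\mathbb E_Y\big[F(w^{I^c}+\tau e_j)-F(w^{I^c})\,\big|\,Y_j=0\big].
$$
Hence $\mathbb E(\partial_j\widetilde F(W))^2\le2\tau^{-2}\mathcal D_j(F)$. Apply (A4) to $\widetilde F$ conditionally on $W_I$, and combine the two bounds. ∎
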